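\documentclass[10pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amssymb,mathtools}

\newcommand{\lik}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\Dg}{\mathcal{D}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Xr}{\boldsymbol{X}}
\newcommand{\nr}{\boldsymbol{n}}
\newcommand{\Pg}{\boldsymbol{P}}
\newcommand{\Fg}{\boldsymbol{\Phi}}
\newcommand{\dE}{\mathrm{E}}
\newcommand{\dI}{\mathrm{I}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\title[Closed Forms and Minimal Filter Equations]{Closed Forms and Minimal Filter Equations\\ for the Exact Phylodynamic Likelihood}
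\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood of a genealogy under a Markovian population model is given by a filter equation, which collapses to a product formula for the Moran and linear birth-death processes.
We determine how far such simplification can go when births, deaths, migrations, and replacements occur singly, their rates satisfy growth and regularity conditions, and sampling is nondestructive at deterministic per-capita rates.
Assuming every deme is sampled, we classify the models whose colored genealogies have product-form likelihoods.
With one deme, only the Moran and linear birth-death processes have this form at two different observation horizons; we construct others that have it at one.
Among time-homogeneous, density-dependent birth-death models of unbounded size, we find all that admit a linear filter of bounded dimension.
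Exactly one two-parameter family of these is endemic.
For the SIRS and SEIRS models with constant positive rates, the filter equation on the reachable states is already minimal:
with $N$ hosts and $1\le\ell<N$ lineages, an exact linear filter needs $\binom{N-\ell+2}{2}$ and $2^\ell\binom{N-\ell+3}{3}-1$ unknowns, respectively.
For SIRS, even a nonlinear continuous summary cannot losslessly compress the times of the first $m$ branch points and tips while $m$ is at most half the initial number of susceptibles.
\end{abstract}

\maketitle

\section{Introduction}

The genealogy of pathogen samples is a partial record of the transmission process that produced it.
To fit a transmission model to this record by likelihood, one needs the probability density of the genealogy under the model, known as the \emph{phylodynamic likelihood}.
Since an analysis evaluates this density a great many times, its form largely decides which models get used.

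Two formulae dominate practice.
One belongs to the \citet{Kingman1982} coalescent and is exact for the Moran model.
The other belongs to the linear birth-death process \citep{Stadler2010}.
Each is a product of factors that depend only on the time and the current number of lineages.
Exact methods for other models are much larger.
\citet{Etienne2012} and \citet{Leventhal2014} solve one differential equation for each possible population size, and \citet{Mueller2017} solve one for each assignment of lineages to demes.
Building on \citet{Vaughan2019} and \citet{King2022}, \citet{King2024} treat a broad class of structured models by means of a linear \emph{filter equation}.
It has one unknown for each pair consisting of a population state and a coloring of the lineages by demes.
They recover the two classical formulae by solving this equation explicitly.

Which other filter equations collapse in this way?
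Inspection does not tell us.
The filter equation of the linear birth-death process has infinitely many unknowns, and an ansatz reduces them to one.
A better ansatz might, for all one can see, reduce the equation of a nonlinear epidemic to a handful.
To exclude this, one needs a lower bound on the likelihood itself, valid for every way of writing it.

We obtain such bounds by cutting the genealogy at a fixed time and asking how much must be passed across the cut.
We assume throughout that events occur singly, that the rates satisfy the conditions of \S\ref{sec:pop}, and that sampling is nondestructive and occurs at deterministic per-capita rates.
First, for models with any countable state space in which every deme is sampled, we find all cases in which the colored genealogy has a product formula.
With one deme, the two classical models are the only ones for which such a formula holds at more than one observation horizon.
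Second, for time-homogeneous density-dependent models, we find all cases in which finitely many linear equations suffice.
These include one endemic model with a fluctuating, unbounded population size, whose likelihood we give in closed form.
Third, for the SIRS and SEIRS models worked out by \citet{King2024}, we show that their equations, restricted to reachable states, have the least possible dimension for every choice of constant positive rates.
For the SIRS model we also bound what nonlinear summaries can achieve.

To our knowledge, neither a classification of this kind nor the minimal dimension of a phylodynamic filter has been published.
The closest result is that of \citet{Lambert2013}.
They sorted diversification models by the variables on which the rates may depend, and showed that dependence on the number of species in general destroys the coalescent-point-process structure of the tree of extant species.
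We treat sampling through time and decide the question model by model.
Our tools have precedents elsewhere.
Measuring the size of a linear representation by the rank of a past--future matrix is classical in realization theory \citep{Fliess1974}.
Commutators were used to rule out finite-dimensional filters for diffusions by \citet{Hazewinkel1983}, and our exceptional models, like the filters of \citet{Benes1981}, are changes of measure of linear ones.
The rates in our first theorem resemble those that \citet{Carinci2019} found for consistent particle systems with a conserved number of particles.

In \S\ref{sec:prelim} we define the objects of study and prove two lemmas.
The theorems and the new closed forms are in \S\ref{sec:results}, and the epidemic models are worked out in \S\ref{sec:examples}.
The two classification proofs are in the appendices.

\section{Mathematical preliminaries}
\label{sec:prelim}

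\subsection{Population process}
\label{sec:pop}

We use the framework of \citet{King2024}.
The population is a Markov jump process $\Xr_t$ on a countable set, with law $\Pb$, observed up to a \emph{horizon} $T$.
There are finitely many demes, and $n_i(x)$ is the number of lineages in deme $i$ in state $x$.
We write $\nr_t=n(\Xr_t)$, $|n|=\sum_i n_i$, and
\[
(n)_\ell=\prod_i n_i(n_i-1)\cdots(n_i-\ell_i+1).
\]
Each jump either is \emph{neutral}, affecting no lineage, or is of one of four kinds:
\begin{itemize}
\item a \emph{birth} $(ij)$, in which a lineage of deme $i$ stays there and has one child in deme $j$;
\item a \emph{replacement} $(ijk)$, in which the same happens and another lineage, of deme $k$, dies;
\item a \emph{migration} of one lineage from $i$ to $j\ne i$;
\item a \emph{death} of one lineage in deme $k$.
\end{itemize}
The lineages involved are chosen uniformly within their demes.
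Each lineage of deme $i$ is sampled at a deterministic rate $\psi_i(t)$, and sampling has no effect on the population.
We make two standing assumptions.
\begin{itemize}
\item[(A1)] Finitely many jumps are possible from each state.
Each jump rate and each $\psi_i$ is continuous in time and is either identically zero or everywhere positive.
\item[(A2)] For some constant $C$, we have $1\le|\nr_0|\le C$, the total jump rate is at most $C(1+|n|)^C$, and the total rate of births is at most $C|n|$.
\end{itemize}
By (A1), the same states have positive probability at every $t>0$; we call them \emph{reachable}.
By (A2) and comparison with a Yule process, $\sup_{t\le T}|\nr_t|$ has moments of all orders.

Let $\Hh_t$ be the $\sigma$-field generated by $\nr_0$ and by the times and kinds of the non-neutral jumps up to time $t$.
Only these affect the genealogy.
Put $\Lambda_t=\int_0^t\sum_i\psi_i(s)\,n_i(\Xr_s)\,\dd s$.
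We let $\Qb$ denote the law of the population conditioned on no sample being taken in $[0,T]$, so that $\dd\Qb/\dd\Pb$ is proportional to $e^{-\Lambda_T}$.

\subsection{Genealogies}

The \emph{complete genealogy} relates all lineages that have ever lived.
The \emph{colored genealogy} is the part of it that is ancestral to samples, traced back to roots at time $0$, with each point colored by its deme.
Its nodes are branch points, changes of color, inline samples, and terminal samples, which we call \emph{tips}.
Erasing the colors gives the \emph{obscured genealogy}; with one deme the two coincide.
Likelihoods are densities with respect to Lebesgue measure on the node times and counting measure on the shapes.
We write $\ell(t)$ for the vector of lineage counts of a colored genealogy at time $t$, and for the total count in an obscured one.

A cut at time $t\in(0,T)$ divides a genealogy into a \emph{past}, which has open ends at $t$, and a \emph{future}, which is a forest with roots at $t$.

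\subsection{Product form and rank}

\begin{defn}
A model has \emph{product form} at horizon $T$ if the likelihood of its colored genealogy can be written as
\begin{equation}
\label{eq:product}
\lik=c(\ell(0))\,\exp\Big(\int_0^T\kappa(s,\ell(s))\,\dd s\Big)\prod_{\text{nodes }a}\phi_{\mathrm{type}(a)}\big(t_a,\ell(t_a-)\big).
\end{equation}
Here $t_a$ is the time of node $a$, its type includes the adjacent colors, the functions $c$ and $\phi$ are nonnegative and measurable, and each $\kappa(\cdot,\ell)$ is integrable.
\end{defn}

\begin{defn}
Let $p$ range over obscured pasts with $\ell\ge1$ numbered open ends at time $t$, and $q$ over obscured futures with $\ell$ numbered roots.
Let $\lik(p,q)$ be the likelihood of the genealogy formed by joining them.
The \emph{rank} $r_\ell(t)$ is the least $r\le\infty$ for which there is a representation $\lik(p,q)=\sum_{j=1}^r\alpha_j(p)\,\alpha_j'(q)$.
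\end{defn}

Consider any linear filter that runs forward or backward in time, reads the genealogy as it goes, and returns the exact likelihood.
If it has $r$ unknowns at time $t$ whenever there are $\ell$ lineages, then it yields such a representation, so $r\ge r_\ell(t)$.
This holds whatever the unknowns mean, and also when the coefficients are negative or time-dependent.

\subsection{The filter equation in operator form}
\label{sec:operators}

Mark $\ell$ living lineages, let $y$ be their sequence of demes, and call the other lineages \emph{hidden}.
Let $V_\ell$ be the space of functions of the feasible pairs $(x,y)$ that grow at most polynomially in $|n(x)|$.
We call $\ell$ the \emph{level}.

For a future $q$, let $f_q(x,y)$ be the density of the event that the samples after $t$ descend from the marked lineages according to $q$, given $\Xr_t=x$.
For a past $p$, let $w_p(x,y)$ be the density of the expected number, on $\{\Xr_t=x\}$, of ordered $\ell$-tuples of lineages with demes $y$ that span $p$ together with the samples before $t$.
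Then
\[
\lik(p,q)=w_pf_q\coloneqq\sum_{x,y}w_p(x,y)f_q(x,y).
\]
Multiplied by the number of $\ell$-tuples with demes $y$, the function $f_q$ is the solution of the adjoint filter equation of \citet[Corollary~6]{King2024}.
For constant rates, the solutions are
\begin{equation}
\label{eq:operators}
\begin{aligned}
w_p&=w_0\,e^{t_1A}K_1e^{(t_2-t_1)A}\cdots K_m\,e^{(t-t_m)A},\\
f_q&=e^{(t_{m+1}-t)A}K_{m+1}\cdots K_{m'}\,e^{(T-t_{m'})A}\,1,
\end{aligned}
\end{equation}
where $t_1<\dots<t_{m'}$ are the node times and $w_0(x,y)$ is $\Pb[\Xr_0=x]$ times the number of ways to mark the roots.

The operator $A$ preserves levels, and $A_\ell$ denotes its restriction to $V_\ell$.
Each possible event contributes to $Af$ its rate multiplied by $\sum f(x',y')-f(x,y)$, where the sum is over the ways in which the marks can continue.
There is no way if a sample is taken or a marked lineage dies.
Otherwise there are two ways if a marked lineage is a parent, since its mark may stay or pass to the child, and one way if not.
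The \emph{node operator} $K_j$ maps $V_{\ell+1}$ to $V_\ell$ at a branch point, $V_\ell$ to $V_{\ell+1}$ at a tip, and $V_\ell$ to itself at an inline sample.
We write these operators out for each model below.
By (A2), $A$, $e^{sA}$, and the node operators preserve polynomial growth, uniformly for $s\le T$.
The Kolmogorov equations therefore allow \eqref{eq:operators} to be differentiated in the node times to any order.

\subsection{Two lemmas}

The first lemma says that the samples carry enough information to test any function of the history.
Let $\Pg_t$ be the colored genealogy of the samples taken by time $t>0$.

\begin{lemma}
\label{lem:complete}
Suppose that every $\psi_i$ is positive.
Let $\xi$ be an integrable function of the population history on $[0,t]$.
If $\Ex[\xi\,\varphi(\Pg_t)]=0$ for all bounded $\varphi$, then $\Ex[\xi\mid\Hh_t]=0$.
\end{lemma}

\begin{proof}
Given the history and the complete genealogy, the samples form a Poisson process on the latter, of total mass $\Lambda_t>0$.
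Realize them as the initial terms of a conditionally i.i.d.\ sequence of points, and let $\Pg^k$ be the labeled genealogy of the first $k$ points of this sequence.
Fix a bounded function $\chi$.
Take $\varphi$ to vanish unless there are exactly $k+j$ samples, and in that case to be the average of $\chi$ over the ordered $k$-tuples of distinct samples.
This gives
\[
\Ex\big[\xi\,\chi(\Pg^k)\,\Lambda_t^{k+j}e^{-\Lambda_t}\big]=0,\qquad j\ge0.
\]
The function $s\mapsto\Ex[\xi\,\chi(\Pg^k)\Lambda_t^ke^{-s\Lambda_t}]$ is analytic for $s>0$ and vanishes to all orders at $s=1$.
It is therefore zero.
By uniqueness of Laplace transforms, $\Ex[\xi\,\chi(\Pg^k)\mid\Lambda_t]=0$, and hence $\Ex[\xi\mid\Pg^k]=0$.

The $\sigma$-fields $\sigma(\Pg^k)$ increase, and the points are almost surely dense in the complete genealogy.
In the limit they thus reveal the path of $\nr$ and every branch point with its colors.
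These determine the time and kind of every non-neutral jump.
Martingale convergence completes the proof.
\end{proof}

For the second lemma, suppose that the rates are constant.
Let $\Ws_\ell(t)$ and $\Fs_\ell(t)$ be the linear spans of the $w_p$ and of the $f_q$, so that $r_\ell(t)$ is the rank of the pairing between them.
Let $\Alg$ be the smallest algebra of operators on $\bigoplus_{\ell\ge1}V_\ell$ that contains the projections onto the levels and the node operators, and is closed under $X\mapsto[A,X]=AX-XA$.
Let $\Alg_\ell$ consist of its blocks from $V_\ell$ to $V_\ell$.
We will often use the fact that, for projections $\Pi,\Pi'\in\Alg$ with $\Pi\Pi'=0$,
\begin{equation}
\label{eq:offdiag}
\Pi A\Pi'=\Pi\,[A,\Pi']\in\Alg.
\end{equation}

\begin{lemma}
\label{lem:invariant}
If $\Fs_\ell(t)$ is finite-dimensional, then it is invariant under $\Alg_\ell$.
If the state space is finite, then so is $\Ws_\ell(t)$, with $\Alg_\ell$ acting on the right.
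\end{lemma}

\begin{proof}
By the Leibniz rule, $\Alg_\ell$ is spanned by the identity and the products $K_1^{(k_1)}\cdots K_m^{(k_m)}$ that lead from level $\ell$ to itself, where $K^{(k)}$ is the $k$-fold commutator of $A$ with a node operator $K$.
Given a future $q$, choose $\delta>0$ so that it has no node in $[t,t+\delta]$, and write $f_q=e^{\delta A}f'$.
Inserting nodes at the times $t+s_j$, with $0<s_1<\dots<s_m<\delta$, gives another future, whose vector is
\[
e^{s_1A}K_1e^{(s_2-s_1)A}\cdots K_me^{(\delta-s_m)A}f'.
\]
Differentiation in $s_j$ replaces $K_j$ by $[A,K_j]$.
Differentiate $k_j$ times in each $s_j$ and let $s_m\downarrow0$.
A finite-dimensional space is closed under pointwise limits, so $K_1^{(k_1)}\cdots K_m^{(k_m)}f_q\in\Fs_\ell(t)$.
For pasts, insert the nodes just before $t$.
\end{proof}

We will use Lemma~\ref{lem:invariant} as follows when the state space is finite.
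Suppose that $\Alg_\ell$ contains multiplication by the indicator of a pair $(x,y)$ at which some $w_p$ and some $f_q$ are nonzero.
Then this indicator belongs to both $\Ws_\ell(t)$ and $\Fs_\ell(t)$.

\section{Results}
\label{sec:results}

Theorem~\ref{thm:product} identifies the models with product form, and Corollary~\ref{cor:two} gives the sense in which the classical ones are unique.
Theorem~\ref{thm:dd} allows any finite number of terms, for density-dependent models.
Theorem~\ref{thm:epi} computes the rank of two epidemic models, and Theorem~\ref{thm:nonlinear} concerns nonlinear summaries.

\subsection{Product-form likelihoods}

\begin{thm}
\label{thm:product}
Consider a model as in \S\ref{sec:pop} in which every $\psi_i$ is positive.
It has product form at horizon $T$ if and only if there are bounded, measurable, nonnegative functions of time $\lambda_{ij}$, $m_{ij}$, $\mu_k$, $\nu_{ijk}$ such that, under $\Qb$, the non-neutral jumps have the following intensities relative to $(\Hh_t)$ when the occupancy is $n$:
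\begin{equation}
\label{eq:rates}
\begin{aligned}
&\text{replacement }(ijk):&&\nu_{ijk}\,n_i\,(n_k-\delta_{ik}),\\
&\text{birth }(ij):&&\lambda_{ij}\,n_i-\textstyle\sum_k\nu_{ijk}\,n_i\,(n_k-\delta_{ik}),\\
&\text{migration from $i$ to $j$}:&&m_{ij}\,n_i,\\
&\text{death in }k:&&\mu_k\,n_k-\textstyle\sum_{i,j}\nu_{ijk}\,n_i\,(n_k-\delta_{ik}).
\end{aligned}
\end{equation}
In that case, put $\lambda_{ij}^\ell=\lambda_{ij}-\sum_k\nu_{ijk}(\ell_k-\delta_{ik})$.
Then \eqref{eq:product} holds with
\[
c(\ell)=\Ex\big[(\nr_0)_\ell\,e^{-\Lambda_T}\big],\qquad
\kappa=\sum_i\ell_i\Big(\lambda_{ii}^\ell-\mu_i-\sum_{j\ne i}m_{ij}\Big),
\]
and with the factor $(1+\delta_{ij})\lambda_{ij}^\ell$ at a branch point $(ij)$, the factor $m_{ij}+\lambda_{ij}^\ell$ at a change of color from $i$ to $j$, and the factor $\psi_i$ at a sample in deme $i$.
Factors at counts $\ell$ that the population cannot supply are taken to be zero.
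\end{thm}

We prove this in Appendix~\ref{app:product}.
The theorem does not assume that $\nr_t$ is itself Markov.
It therefore covers models with unobserved susceptibles, immunity, or a random environment.

The law $\Pb$ is easily recovered from \eqref{eq:rates}.
Under $\Qb$, the non-neutral jumps form a Markov chain, and $\dd\Pb/\dd\Qb$ is proportional to $e^{\Lambda_T}$.
Hence $\Pb$ is a Doob transform of this chain: the rate of each jump from $n$ to $n'$ is multiplied by
\begin{equation}
\label{eq:doob}
\frac{g(t,n')}{g(t,n)},\qquad\text{where}\quad g(t,n)=\Ex_{\Qb}\big[e^{\Lambda_T-\Lambda_t}\mid\nr_t=n\big].
\end{equation}
The function $g$ is finite at reachable $n$ because $\Ex_{\Qb}[e^{\Lambda_T}]<\infty$.

Call a model \emph{linear} if its $(\Hh_t)$-intensities under $\Pb$ have the form \eqref{eq:rates} with $\nu=0$.
Call a one-deme model a \emph{Moran model} if its size is a deterministic constant and its replacements have deterministic intensity.
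In both cases the rates may vary with time.

\begin{corol}
\label{cor:two}
Under the hypotheses of Theorem~\ref{thm:product}, the following hold.
\begin{enumerate}
\item[(a)] A model without replacements has product form if and only if it is linear.
\item[(b)] A one-deme model has product form at two horizons $T<T'$ if and only if it is linear or a Moran model on $[0,T']$.
\end{enumerate}
\end{corol}

\begin{proof}
(a) If $\nu=0$, the branching property gives $g(t,n)=\prod_ig_i(t)^{n_i}$, so the factors \eqref{eq:doob} preserve linearity.
In the same way, a linear model remains linear when conditioned on having no samples.

(b) A Moran model of size $N$ satisfies \eqref{eq:rates} with $\lambda=\mu=\nu(N-1)$, at every horizon.
For the converse, by (a) we may suppose that replacements occur.
They leave $n$ unchanged, so by \eqref{eq:doob} the function $\nu$ is the same for both horizons on $(0,T)$.
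It is positive by (A1).
Since the birth intensity is nonnegative, there is a largest reachable size $N\ge2$.
Births vanish there, so for either horizon the birth intensity in \eqref{eq:rates} is $\nu\,n(N-n)$.

Suppose that some size $n$ with $1\le n<N$ is reachable, and let $g$ and $g'$ be the functions in \eqref{eq:doob} for the two horizons.
Both yield the same birth intensity under $\Pb$, so
\[
\frac{g(t,n+1)}{g(t,n)}=\frac{g'(t,n+1)}{g'(t,n)}\qquad\text{for almost every }t<T.
\]
As $t\uparrow T$, the left side tends to $1$.
But two copies of a birth-death chain, started at $n+1$ and $n$ and run independently until they meet, stay ordered.
Hence $g'(T,n+1)>g'(T,n)$, a contradiction.
The size starts above zero and moves by unit steps, so it must equal $N$ at all times.
\end{proof}

\subsection{Density-dependent models}

A \emph{density-dependent model} has one deme, its state is the population size $n$, and it has no replacements.
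The per-capita birth and death rates $b_n$ and $d_n$ and the sampling rate $\psi>0$ do not depend on time.
There is a capacity $N\le\infty$ such that $b_n>0$ and $d_{n+1}>0$ for $1\le n<N$, and $b_N=0$ if $N$ is finite.
The initial size $n_0$ is fixed, with $1\le n_0\le N$.
Assumption (A2) says that $b_n$ is bounded and $d_n$ grows at most polynomially.
The SIS epidemic is an example with finite $N$, and the logistic process is one with $N=\infty$.

\begin{thm}
\label{thm:dd}
Consider a density-dependent model.
\begin{enumerate}
\item[(a)] If $N<\infty$, then $r_\ell(t)=N-\ell+1$ for all $1\le\ell\le N$ and $0<t<T$.
\item[(b)] If $N=\infty$, then $\sup_tr_\ell(t)$ is finite for some $\ell\ge1$ if and only if
\begin{equation}
\label{eq:transform}
b_n=\lambda\,\frac{u(n+1)}{u(n)},\qquad d_n=\mu\,\frac{u(n-1)}{u(n)},\qquad n\ge1.
\end{equation}
Here $\lambda,\mu>0$, the function $u$ is positive for $n\ge1$ and satisfies
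\begin{equation}
\label{eq:eigen}
\lambda n\,[u(n+1)-u(n)]+\mu n\,[u(n-1)-u(n)]=\theta\,u(n),\qquad n\ge0,
\end{equation}
and either $\theta=0$ or $u$ is a polynomial.
For every $\ell\ge1$, the supremum is then at most $2$ if $\theta=0$, and equals $1+\deg u$ if $u$ is a polynomial.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dd}.
Condition \eqref{eq:transform} makes $b_nd_{n+1}$ constant, so the logistic process has no linear filter of bounded dimension.

Call a model \emph{endemic} if $d_1=0$ and the size is positive recurrent on $\{1,2,\dots\}$.

\begin{corol}
\label{cor:endemic}
An endemic density-dependent model with $N=\infty$ has $\sup_tr_\ell(t)<\infty$ if and only if its total birth and death rates are $\lambda(n+1)$ and $\mu(n-1)$ for some $0<\lambda<\mu$.
The supremum is then $2$.
\end{corol}

\begin{proof}
Under \eqref{eq:transform}, $d_1=0$ means $u(0)=0$.
The chain is reversible with respect to the weights $(\lambda/\mu)^nu(n)^2/n$, and is positive recurrent exactly when these are summable.
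If $\theta=0$, then $u$ is proportional to $1-(\mu/\lambda)^n$, or to $n$ when $\lambda=\mu$, and the sum diverges.
So $u$ is a polynomial and $\lambda<\mu$.
The leading coefficients in \eqref{eq:eigen} give $\theta=(\lambda-\mu)\deg u$.

On polynomials vanishing at $0$, the operator in \eqref{eq:eigen} is symmetric for the weights $(\lambda/\mu)^n/n$, and $n$ is an eigenfunction with eigenvalue $\lambda-\mu$.
If $\deg u\ge2$, orthogonality gives $\sum_{n\ge1}(\lambda/\mu)^nu(n)=0$, which contradicts positivity.
Thus $u$ is proportional to $n$.
Conversely, $u(n)=n$ meets all the conditions.
\end{proof}

\subsection{Epidemic models}

In the SIRS model, each of $N$ hosts is susceptible, infectious, or recovered.
Infection, recovery, loss of immunity, and sampling occur at total rates $\beta SI$, $\gamma I$, $\omega R$, and $\psi I$; we absorb the usual factor $1/N$ into $\beta$.
In the SEIRS model, a newly infected host is first exposed, and exposed hosts become infectious at total rate $\sigma E$.
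Its demes are $\dE$ and $\dI$, and only $\dI$ is sampled.

\begin{thm}
\label{thm:epi}
Let all the rates be constant and positive, fix the initial state, and let $0<t<T$.
\begin{enumerate}
\item[(a)] For the SIRS model with $I_0\ge1$, and for $1\le\ell\le N$,
\[
r_\ell(t)=\binom{N-\ell+2}{2}.
\]
\item[(b)] For the SEIRS model with $E_0+I_0\ge1$ and $E_0<N$, and for $1\le\ell<N$,
\[
r_\ell(t)=2^\ell\binom{N-\ell+3}{3}-1.
\]
\end{enumerate}
\end{thm}

These are exactly the numbers of pairs $(x,y)$ in the filter equations of \citet{King2024}.
The one pair omitted in (b) has every host exposed, and cannot be reached.
For the population of $121$ hosts in their SEIRS example, ten lineages already require about $2.5\times10^8$ unknowns.

Large rank does not by itself exclude a small nonlinear summary, such as the mean and variance in a Kalman filter.
The next theorem does.

\begin{thm}
\label{thm:nonlinear}
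Consider the SIRS model of Theorem~\ref{thm:epi}(a), or a density-dependent model with $N<\infty$, for which we put $I_0=n_0$ and $S_0=N-n_0$.
Fix the shape and the node order of a past at time $t$ that has at most $I_0$ roots, at least one open end, and $m\le S_0/2$ nodes, each a branch point or a tip.
Let $\Theta$ be a continuous map from its node times $0<t_1<\dots<t_m<t$ to $\mathbb{R}^k$.
If $\Theta$ determines $\lik(p,q)$ for every future $q$, then $k\ge m$.
\end{thm}

The node times themselves attain $k=m$.
For a one-deme model with product form, a single number suffices.
Theorems~\ref{thm:epi} and~\ref{thm:nonlinear} are proved in \S\ref{sec:examples}.

\subsection{Special cases}
\label{sec:special}

Let $\mathcal{B}$, $\mathcal{S}_0$, and $\mathcal{S}_1$ be the sets of times of the branch points, tips, and inline samples.

\subsubsection{A third product formula}

The second horizon in Corollary~\ref{cor:two}(b) is necessary.
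Fix $N\ge2$, $1\le n_0\le N$, and constants $\nu,\psi>0$ and $\gamma\ge0$.
Let $\Qb$ be the chain started at $n_0$ with replacements at rate $\nu n(n-1)$, births at rate $\nu n(N-n)$, and deaths at rate $\nu n(N-n)+\gamma n$.
Define a population model on $[0,T]$ from it by \eqref{eq:doob}.
Theorem~\ref{thm:product}, with $\lambda=\nu(N-1)$ and $\mu=\lambda+\gamma$, gives
\[
\lik=\frac{(n_0)_{\ell(0)}}{g(0,n_0)}\,\psi^{|\mathcal{S}_0|+|\mathcal{S}_1|}
\exp\Big(-\int_0^T\big[\gamma\ell+\nu\ell(\ell-1)\big]\dd s\Big)
\prod_{t\in\mathcal{B}}2\nu\,\big(N-\ell(t-)\big).
\]
For $n_0=N$ and $\gamma=0$ this is the Moran model.
In all other cases the size is random and the dynamics are nonlinear.
The rates depend on $T$ through $g$, as the corollary says they must.

\subsubsection{The endemic model}

For the linear process with constant rates $\lambda,\mu,\psi$, replace the final vector $1$ in \eqref{eq:operators} by $n\mapsto z^n$, where $0<z\le1$.
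Let $G$ and $H$ solve
\[
\begin{aligned}
-G'&=\lambda G^2-(\lambda+\mu+\psi)G+\mu,&G(T)&=z,\\
-H'&=(2\lambda G-\lambda-\mu-\psi)H,&H(T)&=1.
\end{aligned}
\]
The calculation of \citet{Stadler2010}, in the form given by \citet{King2024}, shows that $f_q(n)$ is then $G(t)^{n-\ell}$ times a factor free of $n$, and that $w_pf_q$ equals
\[
\lik_z=(n_0)_{\ell(0)}\,G(0)^{n_0-\ell(0)}H(0)^{\ell(0)}\,\psi^{|\mathcal{S}_1|}\prod_{t\in\mathcal{B}}2\lambda H(t)\prod_{t\in\mathcal{S}_0}\frac{\psi G(t)}{H(t)}.
\]
We show in \S\ref{app:suff} that the model \eqref{eq:transform}, with $u$ a polynomial, has likelihood
\begin{equation}
\label{eq:closed}
\lik=\frac{e^{-\theta T}}{u(n_0)}\;u\Big(z\frac{\partial}{\partial z}\Big)\lik_z\,\Big|_{z=1}.
\end{equation}
In particular, the likelihood for the endemic model of Corollary~\ref{cor:endemic} is $n_0^{-1}e^{(\mu-\lambda)T}\,\partial_z\lik_z|_{z=1}$.
The population process here is well known: it is the subcritical linear process conditioned never to die out \citep{Athreya1972}.
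\citet{Chen2012} studied genealogies in its continuous-state analogue.

\section{Worked examples}
\label{sec:examples}

\subsection{Polynomial notation}

Following \citet{Doi1976}, we represent the operators as differential operators.
At level $\ell$, let $k_c$ be the number of unmarked hosts in compartment $c$, so that $\sum_ck_c=N-\ell$.
Identify a function $f(k)$ with the homogeneous polynomial $\sum_kf(k)\prod_cz_c^{k_c}/k_c!$ of degree $N-\ell$.
Writing $\partial_c=\partial/\partial z_c$, and $1_c$ for a unit vector, we have
\[
(z_cf)(k)=k_c\,f(k-1_c),\qquad(\partial_cf)(k)=f(k+1_c).
\]
Thus $z_c\partial_c$ is multiplication by $k_c$.
Movement of unmarked hosts from $c$ to $c'$ at unit per-capita rate contributes $z_c(\partial_{c'}-\partial_c)$ to $A$.
We set $V_\ell=0$ for $\ell>N$.

\subsection{SIRS model}

The rule of \S\ref{sec:operators} gives $A_\ell=A_0+\ell M$, where
\begin{align*}
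A_0&=\beta z_Sz_I\partial_I(\partial_I-\partial_S)+\gamma z_I(\partial_R-\partial_I)+\omega z_R(\partial_S-\partial_R)-\psi z_I\partial_I,\\
M&=\beta z_S(2\partial_I-\partial_S)-\gamma-\psi.
\end{align*}
The node operators are $2\beta z_S$ at a branch point, $\psi\partial_I$ at a tip, and $\psi$ at an inline sample.

\begin{proof}[Proof of Theorem~\ref{thm:epi}(a)]
A marked host can infect any susceptible, so each $A_\ell$ with $1\le\ell\le N$ is irreducible.
Hence a past with one root and $\ell-1$ branch points has $w_p>0$ everywhere, and a future with $\ell$ tips has $f_q>0$ everywhere.
By Lemma~\ref{lem:invariant}, it suffices to show that $\Alg_\ell$ contains every diagonal operator.

We have $z_S,\partial_I\in\Alg$, between any two adjacent positive levels.
For $X\colon V_\ell\to V_{\ell+1}$, the commutator $[A,X]$ equals $MX+[A_\ell,X]$, where the last bracket is that of differential operators.
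Thus
\[
[A,\partial_I]=\beta z_S\partial_I^2-\gamma\partial_R,
\]
and so $\partial_R\in\Alg$.
Next,
\[
[A,\partial_R]=2\beta z_S\partial_I\partial_R+(\omega-\gamma-\psi)\partial_R-(\omega+\beta z_S\partial_R)\,\partial_S.
\]
The operator $z_S\partial_R\in\Alg$ is nilpotent and $\omega>0$, so $\omega+\beta z_S\partial_R$ has an inverse in $\Alg$.
Therefore $\partial_S\in\Alg$, and also $M\in\Alg$.
As a map from $V_{\ell+1}$ to $V_\ell$,
\[
[A,z_S]=Y-\ell\beta z_S-z_SM,\qquad\text{where}\quad Y=\omega z_R-\beta z_Sz_I\partial_I.
\]
Hence $Y\in\Alg$, and
\begin{equation}
\label{eq:grading}
Y-[z_S\partial_S,Y]=\omega z_R
\end{equation}
shows that $z_R\in\Alg$.
So $\Alg_\ell$ contains $k_S=z_S\partial_S$ and $k_R=z_R\partial_R$.
These separate the $\binom{N-\ell+2}{2}$ states, and therefore generate all diagonal operators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
By Theorem~\ref{thm:epi}(a) or Theorem~\ref{thm:dd}(a), the $f_q$ span $V_\ell$, so $\Theta$ determines $w_p$.
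We will find an open set of node times on which $p\mapsto w_p$ is injective.
Then $\Theta$ is continuous and injective on an open subset of $\mathbb{R}^m$, and invariance of domain gives $k\ge m$.

Put $t_a=\varepsilon\tau_a$, with $0<\tau_1<\dots<\tau_m<1$ and $\varepsilon<t$.
Then $w_p=w^\varepsilon e^{(t-\varepsilon)A}$, where $w^\varepsilon$ is the vector at time $\varepsilon$, and the second factor is invertible.
For $1\le j\le m$, let $x_j$ be the state reached by the births at the branch points and $j$ further births, with no other jump.
It exists because $2m\le S_0$.
Every other route to $x_j$ uses more than $j$ jumps between nodes.
Expanding \eqref{eq:operators} in $\varepsilon$ therefore gives
\[
w^\varepsilon(x_j)=C_j\,\varepsilon^j\,\big[c_j(\tau)+O(\varepsilon)\big],
\]
with the bracket analytic in $(\varepsilon,\tau)$.
The constant $C_j>0$ collects the initial weight, the node constants, and the per-capita birth rates, whose product does not depend on the order of events.

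What remains of the weight of each further birth is the current value of $J=I+\ell$.
This quantity starts at $J_0=I_0+\ell(0)$ and rises by $1$ at each further birth.
At node $a$ it changes by $\eta_a$, which is $2$ at a branch point and $-1$ at a tip.
The function $\Psi(s,J)=(1-z(1-s))^{-J}$ solves $-\partial_s\Psi(s,J)=zJ\,\Psi(s,J+1)$ with $\Psi(1,J)=1$, and a shift in $J$ multiplies it by a factor free of $J$.
Hence, extending the definition of $c_j$ to all $j$ by the same weights,
\[
1+\sum_{j\ge1}c_j(\tau)z^j=(1-z)^{-J_0}\prod_{a=1}^m\big(1-z(1-\tau_a)\big)^{-\eta_a}.
\]
The coefficient of $z^j$ in the logarithm of this series has derivative $-\eta_a(1-\tau_a)^{j-1}$ in $\tau_a$.
For $1\le j,a\le m$, these form a Vandermonde matrix with rescaled columns, which is nonsingular.
The first $m$ coefficients of a series and of its logarithm are related by an invertible triangular change of variables.
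So $\tau\mapsto(c_1,\dots,c_m)$ has nonzero Jacobian.
At any fixed $\tau$, the same then holds for $\tau\mapsto(w^\varepsilon(x_j))_{j\le m}$ when $\varepsilon$ is small, and the inverse function theorem gives the open set.
\end{proof}

\subsection{SEIRS model}

Now $f\in V_\ell$ has a polynomial component $f_y$ for each $y\in\{\dE,\dI\}^\ell$.
Let $\ell_\dE$ and $\ell_\dI$ count the letters of $y$.
The diagonal blocks of $A$ are $A_y=A_0+\ell_\dI M-\sigma\ell_\dE$, where now
\begin{align*}
A_0&=\beta z_Sz_I\partial_I(\partial_E-\partial_S)+\sigma z_E(\partial_I-\partial_E)\\
&\qquad+\gamma z_I(\partial_R-\partial_I)+\omega z_R(\partial_S-\partial_R)-\psi z_I\partial_I,\\
M&=\beta z_S(\partial_E-\partial_S)-\gamma-\psi.
\end{align*}
In addition, $(Af)_y$ has a term $\sigma f_{y'}$ for each $y'$ obtained from $y$ by changing one $\dE$ to $\dI$, and a term $\beta z_S\partial_If_{y'}$ for each $y'$ obtained by changing one $\dI$ to $\dE$.

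Write $y\dE$ and $y\dI$ for $y$ with a letter appended.
An inline sample on lineage $j$ multiplies by $\psi$ if $y_j=\dI$ and by $0$ otherwise.
A tip on the last lineage has $(Kf)_{y\dI}=\psi\partial_If_y$ and $(Kf)_{y\dE}=0$.
A branch point that splits lineage $j$ into lineages $j$ and $\ell+1$ has $(Kf)_y=0$ if $y_j=\dE$.
If $y_j=\dI$, it has $(Kf)_y=\beta z_S(f_{y\dE}+f_{y'\dI})$, where $y'$ is $y$ with its $j$th letter changed to $\dE$.

\begin{proof}[Proof of Theorem~\ref{thm:epi}(b)]
Let $y_0=\dE\cdots\dE$, and let $*$ denote the state in which all $N$ hosts are exposed.
The population cannot enter $*$, since an infection leaves an infectious host.

\emph{Positivity.}
Consider a level $1\le\ell<N$.
From any state, progression, recovery, and waning lead to the state with all marks in $\dI$ and all unmarked hosts susceptible.
From there, a mark can be moved to $\dE$ by passing it to a child, after which the parent can recover and become susceptible again.
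Moreover, one infectious marked host can send the unmarked hosts to any compartments.
If the target coloring is $y_0$, we pass the last infectious mark to its child after placing the other hosts; the parent can then end in $I$, $R$, or $S$.
So every state except $*$ can be reached from every state.
As for the SIRS model, some $w_p$ and some $f_q$ are therefore positive at every state except $*$.

\emph{Colorings that contain an $\dI$.}
The inline samples put the projection onto each coloring in $\Alg$.
Let $\Alg(y,y')$ be the set of blocks of members of $\Alg$ that map component $y'$ to component $y$.
Blocks can be composed, and $X\in\Alg(y,y')$ implies $A_yX-XA_{y'}\in\Alg(y,y')$.
From \eqref{eq:offdiag} and the node operators,
\[
1\in\Alg(y\dE,y\dI),\qquad\partial_I\in\Alg(y\dI,y),\qquad z_S\in\Alg(y,y\dE),
\]
the last provided that $y$ contains an $\dI$, as we now assume.
Direct calculation gives
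\[
A_{y\dI}\partial_I-\partial_IA_y=M\partial_I+[A_0,\partial_I]=-\gamma\partial_R.
\]
Hence $\partial_I$ and $\partial_R$ lie in $\Alg(y\dI,y)$, and so in $\Alg(y\dE,y)$.

Since $A_{y\dE}=A_y-\sigma$, both $\Alg(y\dE,y)$ and $\Alg(y,y\dE)$ are closed under commutation with $A_y$.
We have
\[
[A_y,\partial_R]=\omega(\partial_R-\partial_S),\qquad
[A_y,z_S]=Y-\ell_\dI\beta z_S,\qquad
[A_y,z_R]=\gamma z_I-\omega z_R,
\]
with $Y$ as before.
The first identity gives $\partial_S\in\Alg(y\dE,y)$.
So $z_S\partial_S\in\Alg(y,y)$, and the same holds with $y\dE$ in place of $y$.
The second identity and \eqref{eq:grading} then give $z_R\in\Alg(y,y\dE)$, and the third gives $z_I\in\Alg(y,y\dE)$.
Thus $\Alg(y,y)$ contains $k_S$, $k_I$, and $k_R$, which separate the states of coloring $y$.
By Lemma~\ref{lem:invariant}, for every $t$, both $\Ws_\ell(t)$ and $\Fs_\ell(t)$ contain every vector whose $y_0$-component vanishes.

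\emph{The remaining coloring.}
Applying the block $1\in\Alg(y_0,\dE\cdots\dE\dI)$ shows that $\Fs_\ell(t)=V_\ell$.
It remains to find the vectors $f$ that are annihilated by $\Ws_\ell(t)$.
A past at time $t-\delta$ can be prolonged to $t$ without nodes, so for such $f$ the vector $e^{\delta A}f$ is annihilated by $\Ws_\ell(t-\delta)$.
It is therefore supported on $y_0$.
Differentiating in $\delta$, we see that every $A^jf$ is supported on $y_0$.

The polynomials $(A^jf)_{y_0}$ consequently span a space that is invariant under $A_0$ and is annihilated by $z_S\partial_I$, hence by $\partial_I$.
This space is then annihilated by $[\partial_I,A_0]=M\partial_I+\gamma\partial_R$, hence by $\partial_R$.
It is then annihilated by $[\partial_R,A_0]=\omega(\partial_S-\partial_R)$, hence by $\partial_S$.
So $f_{y_0}$ is a multiple of $z_E^{N-\ell}$, which means that $f$ is a multiple of the indicator of $*$.
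Every $w_p$ does vanish at $*$, and so $r_\ell(t)=\dim V_\ell-1$.
\end{proof}

\section{Discussion}

These results help to explain why the field has relied on two idealizations.
For one deme, and within the class of \S\ref{sec:pop}, there is no third model whose likelihood is a product regardless of when observation stops.
A coalescent with deterministic population size and Poisson sampling times has product form, and so does a birth-death model with time-varying rates.
By Corollary~\ref{cor:two}(a), no choice of their time-varying parameters reproduces exactly the genealogy of a nonlinear one-deme model without replacements.

Allowing finitely many terms enlarges the supply of unbounded density-dependent models only by transforms of linear ones.
The endemic member may nonetheless be useful as a tree prior, since it combines demographic noise with a stationary population and costs one differentiation of a familiar formula.
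It is not tightly regulated, however.
Its stationary law is proportional to $n(\lambda/\mu)^n$, whose coefficient of variation tends to $1/\sqrt2$ as the mean grows.

For the SIRS and SEIRS models, no change of variables can shrink the filter equations of \citet{King2024}.
This statement concerns exact linear filters that pass through the genealogy in time order, forward or backward.
It is not a lower bound on the running time of arbitrary algorithms.
Nor does it limit Monte Carlo methods or low-rank approximations, and it would be of interest to know how many unknowns are needed to achieve a given accuracy.

Several cases remain open.
We have not treated sampling that removes the host, or births of several lineages at once.
Theorem~\ref{thm:product} needs every deme to be sampled, and Theorem~\ref{thm:epi} uses waning of immunity, so it does not cover the SIR and SEIR models.

\appendix

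\section{Proof of Theorem~\ref{thm:product}}
\label{app:product}

We use two standard facts about point processes.
The intensity relative to a smaller filtration is the conditional expectation of the intensity relative to a larger one \citep{Bremaud1981}.
The initial law and the intensities relative to the natural filtration determine the law of a nonexplosive marked point process \citep{Jacod1975}.

\subsection{Sufficiency}

The samples are a Poisson process on the complete genealogy.
The likelihood is therefore the product of $\Ex[e^{-\Lambda_T}]$, a factor $\psi_i$ for each sample, and the density of the $\Qb$-expected number of embeddings of the given colored genealogy in the complete one.
We count the embeddings forward in time by following their marked open ends, as in many-to-few formulae \citep{Harris2017}.
At time $0$, their expected number is $\Ex_{\Qb}[(\nr_0)_{\ell(0)}]$.

Under \eqref{eq:rates}, a given lineage of deme $i$ has a child in deme $j$ at total rate $\lambda_{ij}$, migrates to $j$ at rate $m_{ij}$, and dies at total rate $\mu_i$.
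It has a child in $j$ while replacing a given other lineage of deme $k$ at rate $\nu_{ijk}$.
So a marked lineage has a child in $j$, with no marked lineage dying, at rate $\lambda_{ij}^\ell$.
None of these rates depends on the history.

Between nodes, an embedding is destroyed when a marked lineage dies or migrates.
It is doubled when a marked lineage has a child in its own deme and no marked lineage dies.
The expected number thus grows at rate $\kappa$.
A branch point $(ij)$ contributes $\lambda_{ij}^\ell$, and twice this if $i=j$, because the two subtrees can then be assigned to parent and child in either order.
A change of color arises from a migration or from the mark passing to a child, and contributes $m_{ij}+\lambda_{ij}^\ell$.
A sample leaves the number of embeddings unchanged.
This is the stated formula.
Finally, if $\ell_i\ge1$ and $\ell\le n$ for a reachable $n$, then $\lambda_{ij}^\ell\ge\lambda_{ij}^n\ge0$ at almost every time, so the factors are nonnegative.

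\subsection{Necessity}

Suppose that \eqref{eq:product} holds, and fix $t\in(0,T)$.

\emph{Step 1: the future is independent of the history, given the lineage counts.}
Let $\Fg_t$ be the colored future at $t$, with unnumbered roots.
Expression \eqref{eq:product} is a function of the past times a function of the future.
The trees of a future are distinguished by their sample times, so the number of distinct ways to attach them to a past with the same counts depends only on that past.
Hence the past, and in particular $\Pg_t$, is independent of $\Fg_t$ given $\ell(t)$.

Let $\Gamma$ be a set of futures with root counts $\ell$.
Put $c_\Gamma=\Pb[\Fg_t\in\Gamma\mid\ell(t)=\ell]$, or $c_\Gamma=0$ if the condition has probability zero.
Given $\Xr_t$, the forest $\Fg_t$ is independent of everything before $t$.
So
\[
\xi=\Pb[\Fg_t\in\Gamma\mid\Xr_t]-c_\Gamma\,\Pb[\ell(t)=\ell\mid\Xr_t]
\]
satisfies the hypothesis of Lemma~\ref{lem:complete}, and we obtain
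\begin{equation}
\label{eq:line}
\Pb[\Fg_t\in\Gamma\mid\Hh_t]=c_\Gamma\,\Pb[\ell(t)=\ell\mid\Hh_t].
\end{equation}

\emph{Step 2: moments under $\Qb$.}
Let $Z_t=\Ex[e^{-(\Lambda_T-\Lambda_t)}\mid\Hh_t]$.
By \eqref{eq:line}, the variables $\Pb[\Fg_t\in\Gamma\mid\Hh_t]/Z_t$ all lie in one subspace $L_\ell$ of $L^1(\Qb)$ of dimension at most one.

Fix $s\in[t,T)$ and the shape of a colored forest with root counts $\ell$ and $k$ leaves.
Let $\boldsymbol{M}_s$ be the number of $k$-element sets of lineages alive at $s$ whose ancestry on $[t,s]$ has this shape.
Take $\Gamma$ to be the set of futures that have this shape on $[t,s]$ and have exactly $k$ samples, all in $(s,s+\varepsilon)$.
Given the complete genealogy, the probability of $\Gamma$ divided by $\varepsilon^k$ tends, as $\varepsilon\downarrow0$, to
\[
e^{-(\Lambda_T-\Lambda_t)}\,\boldsymbol{M}_s\prod_{\text{leaves}}\psi_i(s),
\]
where $i$ is the color of the leaf.
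The quotient is dominated by a multiple of $\sup|\nr|^k$.
Since $L_\ell$ is closed, it follows that $\Ex_{\Qb}[\boldsymbol{M}_s\mid\Hh_t]\in L_\ell$.

The case $s=t$ shows that $(\nr_t)_\ell\in L_\ell$.
Either this variable spans $L_\ell$, or it vanishes almost surely and so does $\boldsymbol{M}_s$.
In both cases,
\begin{equation}
\label{eq:moment}
\Ex_{\Qb}[\boldsymbol{M}_s\mid\Hh_t]\ \text{is a deterministic multiple of}\ (\nr_t)_\ell.
\end{equation}

\emph{Step 3: the intensities.}
Let $\zeta(t,x)$ be the probability of no sample in $(t,T]$, given $\Xr_t=x$.
Under $\Qb$, the population is Markov, and each jump rate $\alpha(t,x,x')$ is multiplied by $\zeta(t,x')/\zeta(t,x)$.
The $(\Hh_t)$-intensity of jumps of a given kind is therefore
\begin{equation}
\label{eq:intensity}
Z_t^{-1}\,\Ex\Big[\sum\alpha(t,\Xr_t,x')\,\zeta(t,x')\Bigm|\Hh_t\Big],
\end{equation}
with the sum taken over jumps of that kind.
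Let $\rho_{ijk}$ be the intensity of replacements $(ijk)$, and $\rho_{ij}$ the combined intensity of births $(ij)$ and of all replacements $(ijk)$.
Let $\rho^{\mathrm{mig}}_{ij}$ be that of migrations.
Let $\rho^{\mathrm{die}}_k$ be the combined intensity of deaths and replacements that kill a lineage of deme $k$.

Differentiate \eqref{eq:moment} in $s$ at $s=t$.
By (A2), histories with two or more jumps in $(t,s]$ contribute $O((s-t)^2)$ in $L^1(\Qb)$.
So the derivative is the sum, over kinds of jump, of the intensity times the change that one such jump makes to $\boldsymbol{M}_s$.
It is again a deterministic multiple of $(n)_\ell$, where $n=\nr_t$.
We write $\propto$ for this relation and use four shapes.
\begin{enumerate}
\item One root in $i$, with a single branch point $(ij)$.
This gives $\rho_{ij}=\lambda_{ij}n_i$ for some deterministic $\lambda_{ij}$.
\item The same, together with a second root in $k$ whose lineage has no node.
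This bystander can be any lineage of deme $k$ other than the parent and the victim.
So $\rho_{ij}(n_k-\delta_{ik})-\rho_{ijk}\propto n_i(n_k-\delta_{ik})$, whence $\rho_{ijk}=\nu_{ijk}n_i(n_k-\delta_{ik})$.
\item One root in $i$, with a single change of color to $j\ne i$.
This gives $\rho^{\mathrm{mig}}_{ij}+\rho_{ij}\propto n_i$, whence $\rho^{\mathrm{mig}}_{ij}=m_{ij}n_i$.
\item One root in $k$, with no node.
This gives $\rho_{kk}-\sum_j\rho^{\mathrm{mig}}_{kj}-\rho^{\mathrm{die}}_k\propto n_k$, whence $\rho^{\mathrm{die}}_k=\mu_kn_k$.
\end{enumerate}
Together these are \eqref{eq:rates}.

It remains to check the regularity of the coefficients.
If a coefficient multiplies a polynomial that vanishes at every reachable $n$, set it to zero.
Otherwise fix a reachable $n$ at which the polynomial is positive, and average the corresponding identity under $\Qb$ given $\nr_t=n$.
On the states with $n(x)=n$, the total jump rate is bounded.
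On these states $\zeta(t,x)$ is also bounded below, by the probability that neither a jump nor a sample occurs.
So the coefficient is a bounded, measurable, nonnegative function of $t$.
\qed

\section{Proof of Theorem~\ref{thm:dd}}
\label{app:dd}

\subsection{Operators, and the case of finite capacity}

Here $V_\ell$ consists of functions of $n\ge\ell$.
With $v_n=n(b_n+d_n+\psi)$,
\[
(A_\ell f)(n)=(n+\ell)\,b_nf(n+1)+(n-\ell)\,d_nf(n-1)-v_nf(n).
\]
Up to constant factors, the branch operator is $(\mathsf{B}f)(n)=b_nf(n+1)$, and the tip operator $\mathsf{C}\colon V_\ell\to V_{\ell+1}$ is restriction to $n\ge\ell+1$.
Then
\[
[A,\mathsf{C}]=\mathsf{C}\mathsf{B}\mathsf{C}-\mathsf{D},\qquad\text{where}\quad(\mathsf{D}f)(n)=d_nf(n-1).
\]
So $\mathsf{D}\colon V_\ell\to V_{\ell+1}$ belongs to $\Alg$.
Each $A_\ell$ with $\ell\ge1$ is irreducible, so some $w_p$ and some $f_q$ are everywhere positive.

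If $N<\infty$, then $\mathsf{B}^j\mathsf{D}^j$ is multiplication by a function that is positive for $n\le N-j$ and zero otherwise.
For $0\le j\le N-\ell$, these span the diagonal operators on $V_\ell$.
Part (a) follows from Lemma~\ref{lem:invariant}.

\subsection{Necessity in part (b)}

Let $N=\infty$, and suppose that $r_{\ell_0}(t)\le r<\infty$ for some $\ell_0\ge1$ and all $t$.

\emph{Step 1: there are few diagonal operators.}
Suppose that $f\in V_{\ell_0}$ satisfies $w_pf=0$ for every past.
Integrating over pasts gives $\Ex[\varphi(\Pg_t)\,(\nr_t)_{\ell_0}f(\nr_t)]=0$ for all bounded $\varphi$, so $f=0$ by Lemma~\ref{lem:complete}.
Hence $\dim\Fs_{\ell_0}(t)=r_{\ell_0}(t)\le r$.
This space is invariant under $\Alg_{\ell_0}$ and contains a positive vector.
Writing $\Dg_\ell$ for the algebra of diagonal operators in $\Alg_\ell$, we conclude that $\Dg_{\ell_0}$ is finite-dimensional.

Put $a_n=b_nd_{n+1}>0$ and $h_n=b_1\cdots b_{n-1}$.
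Identify $f\in V_\ell$ with the sequence $k\mapsto h_{k+\ell}f(k+\ell)$, $k\ge0$.
Let $U$ and $U^-$ be the shifts that evaluate a sequence at $k+1$ and at $k-1$, the latter giving $0$ at $k=0$.
In these coordinates, $\mathsf{B}$ is the identity, $\mathsf{C}=U$, $\mathsf{D}$ is multiplication by $a_{k+\ell}$, and
\[
A_\ell=(k+2\ell)\,U+k\,a_{k+\ell-1}\,U^--v_{k+\ell}.
\]
The maps $X\mapsto\mathsf{B}X\mathsf{D}$ and $X\mapsto\mathsf{D}X\mathsf{B}$ are injections between $\Dg_{\ell+1}$ and $\Dg_\ell$.
So every $\Dg_\ell$ is finite-dimensional, and therefore consists of the sequences that are constant on the blocks of some finite partition.
In particular, the inverse of $\mathsf{B}\mathsf{D}=a_{k+\ell}$ lies in $\Dg_\ell$, and the identity map from level $\ell$ to level $\ell+1$ lies in $\Alg$.

All the $\Alg_\ell$ are thus one algebra $\Alg_*$, with one finite-dimensional diagonal subalgebra $\Dg$.
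It is closed under commutation with each $A_\ell$.
It contains $U$ and each $a_{k+\ell}$.
Commuting $A$ with the identity map between levels shows that it also contains
\[
Y_\ell=A_{\ell+1}-A_\ell-2U=k\,(a_{k+\ell}-a_{k+\ell-1})\,U^--c_{k+\ell},\qquad c_n=v_{n+1}-v_n.
\]

\emph{Step 2: a criterion for constancy.}
Let $(s_n)_{n\ge1}$ be eventually constant, with $k\mapsto s_{k+\ell}$ in $\Dg$ for every $\ell\ge1$.
We claim that $s$ is constant.
If not, take $\ell$ to be the last index at which $s$ differs from its limit.
This puts the projection onto $\{0\}$ in $\Dg$.
Now if the projection $\Pi$ onto $\{0,\dots,j\}$ is in $\Dg$, then by \eqref{eq:offdiag} so is $(1-\Pi)A_1\Pi A_1(1-\Pi)$.
This is a positive multiple of the projection onto $\{j+1\}$.
By induction $\Dg$ is infinite-dimensional, a contradiction.

\emph{Step 3: $a_n$ is constant.}
The algebra $\Dg$ contains
\[
[a_{k+1},Y_1]\,U=k\,(a_{k+1}-a_k)^2.
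\]
Both this sequence and $a$ take finitely many values, so $a$ is eventually constant.
By Step 2, $a_n=a$ for all $n\ge1$.

\emph{Step 4: $c_n$ is constant.}
Now $c_{k+\ell}=-Y_\ell\in\Dg$ for every $\ell\ge1$.
If a block of the partition contains two consecutive integers, then $c$ is eventually constant, and Step 2 applies.
Suppose that no block does.
Summing \eqref{eq:offdiag} over pairs of distinct blocks then shows that $\Alg_*$ contains the off-diagonal part $O=(k+4)U+akU^-$ of $A_2$.
We have
\[
[A_2,O]=c_{k+2}\,(k+4)\,U-c_{k+1}\,ak\,U^-,
\]
and hence
\[
\big(c_{k+2}\,O-[A_2,O]\big)\,U=ak\,(c_{k+1}+c_{k+2})\in\Dg.
\]
This sequence and $c$ take finitely many values.
So $v_{k+3}-v_{k+1}=c_{k+1}+c_{k+2}$ vanishes for large $k$, which contradicts $v_n\ge\psi n$.

It follows that $n(b_n+d_n)=\eta n+\theta$ for some constants $\eta,\theta$ and all $n\ge1$.
With $h_0=d_1/a$, this reads
\begin{equation}
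\label{eq:recurrence}
n\,(h_{n+1}+a\,h_{n-1})=(\eta n+\theta)\,h_n,\qquad n\ge1.
\end{equation}

\emph{Step 5: solving for $h$.}
Let $\zeta(t,n)$ be the probability of no sample in $(t,T]$, given size $n$ at time $t$.
By placing $\ell_0$ tips immediately after $t$, we see that $\Fs_{\ell_0}(t)$ contains the sequence $k\mapsto h_{k+\ell_0}\zeta(t,k+\ell_0)$.
The space is $U$-invariant, so the Hankel matrix of this sequence has rank at most $r$.
Letting $t\uparrow T$, we find the same for $(h_{k+\ell_0})_{k\ge0}$.
Thus $h$ eventually satisfies a linear recurrence with constant coefficients, of order at most $r$.
For large $n$, it is therefore a finite sum of terms $P(n)z^n$, with polynomials $P$ and distinct nonzero complex numbers $z$.

By linear independence, each term satisfies \eqref{eq:recurrence}, which gives the polynomial identity
\begin{equation}
\label{eq:polynomial}
n\,\big[zP(n+1)+(a/z)P(n-1)\big]=(\eta n+\theta)\,P(n).
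\end{equation}
Since \eqref{eq:recurrence} determines $h_{n-1}$ from $h_n$ and $h_{n+1}$, the representation of $h$ holds for all $n\ge0$.
The two leading coefficients of \eqref{eq:polynomial} give
\[
z+a/z=\eta,\qquad(z-a/z)\deg P=\theta.
\]

If $\theta\ne0$, these equations show that $z$ is real and that $z-a/z$ has the sign of $\theta$.
Only one root of the first equation can meet this condition.
So $h_n=\lambda^nu(n)$ with $u$ a polynomial, and $\lambda>0$ because $h$ is positive.
With $\mu=a/\lambda$, identity \eqref{eq:polynomial} is \eqref{eq:eigen}.

If $\theta=0$, then \eqref{eq:recurrence} has constant coefficients and a positive solution.
Its characteristic roots $\lambda,\mu$ are therefore real, and they are positive because their sum and product are.
Then $u(n)=\lambda^{-n}h_n$ satisfies \eqref{eq:eigen}.

In both cases, $b_n=h_{n+1}/h_n$ and $d_n=ah_{n-1}/h_n$ give \eqref{eq:transform}.

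\subsection{Sufficiency in part (b)}
\label{app:suff}

Assume \eqref{eq:transform} and \eqref{eq:eigen}, and let $A^{\mathrm{lin}}$ and $K^{\mathrm{lin}}$ be the operators of the linear process with rates $\lambda,\mu,\psi$.
At every level, including $0$, we have
\[
u\cdot Af=(A^{\mathrm{lin}}-\theta)(uf),\qquad u\cdot Kf=K^{\mathrm{lin}}(uf).
\]
So $e^{\theta(T-t)}uf_q$ is the vector \eqref{eq:operators} of the linear process, with final vector $u$ in place of $1$.
Recall from \S\ref{sec:special} that the final vector $z^n$ yields a multiple of $G(t)^n$.

If $u$ is a polynomial, then $u(n)=u(z\partial_z)z^n|_{z=1}$.
The derivatives are taken from the left, and they commute with \eqref{eq:operators} because all moments are finite.
This proves \eqref{eq:closed}.
It also shows that $uf_q$ is $G(t)^n$ times a polynomial in $n$ of degree at most $\deg u$, whose coefficients evolve linearly.
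Hence $r_\ell(t)\le1+\deg u$.
Conversely, $h_n$ is proportional to $\lambda^nu(n)$, which satisfies no recurrence of order less than $1+\deg u$.
By Step 5, $\sup_tr_\ell(t)\ge1+\deg u$.

If $\theta=0$ and $\lambda=\mu$, then $u$ is affine and the preceding case applies.
If $\theta=0$ and $\lambda\ne\mu$, we may assume that $\mu<\lambda$, since exchanging $\lambda$ and $\mu$ and replacing $u(n)$ by $(\lambda/\mu)^nu(n)$ leaves the model unchanged.
Then $u$ is a linear combination of $1$ and $(\mu/\lambda)^n$, so $r_\ell(t)\le2$.
\qed

\end{document}
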